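# The Memory Cost of Gradient Confusion for Smooth Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Output wrappers such as the Gradient Confusion Defense try to mislead score-based attacks while changing the returned scores by at most $\xi$. We bound how much a wrapper can hide in terms of how much it stores. We consider a smooth binary classifier and an isotropic Gaussian input of typical norm $\rho$ in high dimension $d$. The attacker has no prior knowledge of directions and queries within $\ell_2$ distance $R$ of the input. Let $g$ be the mean radial slope of the margin, and let the wrapper store $\theta Rd/\rho$ nats.

When $\xi$ is below a small constant independent of $d$, a single attack lowers the margin by nearly $gR/(1+\theta)-O(R^2)$ against **every** wrapper that changes its state at most $J$ times. It uses $O((J+1)(d+\xi^2d^2))$ queries. Conversely, a label-preserving wrapper that sees the input and writes its memory once holds every attack with $e^{c\xi^2d}$ queries to $\lambda gR+O(R^2)$, where $1/\lambda-\lambda=\theta$, provided the mean margin exceeds this amount. The leading terms agree for stateless wrappers and never differ by more than a factor $5/4$. For radial classifiers the attack also attains $\lambda$, so the trade-off is exact to leading order in $R$.

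## 1 Introduction

A classifier that reports confidence scores can be attacked through its prediction interface alone. By comparing scores at nearby inputs, an adversary learns which direction lowers the classification margin (Ilyas et al., 2018).

Test-time defenses are either *stateful*, keeping a record of what they have seen, or *stateless*, treating each query separately. The Gradient Confusion Defense (GCD) of Javeri et al. (2026) is stateless. It alters the probability vector within an $\ell_1$ budget so that the exposed gradient is misaligned with the true one. Its authors argue that such a deterministic bias survives the averaging that defeats random noise. Their theorems concern two fixed attack procedures, which leaves open what the best wrapper achieves against the best attacker.

We therefore ask: *How much of the gradient can a wrapper hide, and how much must it remember to hide more?*

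In our model the answer depends on the *radial slope*, the mean component of the gradient along the line from the center of the data to the input. A stateless wrapper can hide everything except this component. Hiding any fixed fraction of it takes $\Omega(d)$ bits, for small distortion and polynomially many state changes. The reason is that a nonzero radial slope forces a nonzero Laplacian, so a suitable gradient flow expands volume. A small distortion cannot stop the expansion, and $b$ stored bits can absorb only a factor $2^b$ of it.

We make three contributions, all for smooth classifiers on Gaussian inputs and up to $O(R^2)$ terms.

- We give an attack with a guarantee against **every wrapper** of small constant distortion, bounded memory and boundedly many state changes (Theorem 4.3).
- We construct a wrapper with a guarantee against **every adaptive attacker** in the model (Theorem 4.4). The two guarantees match for stateless wrappers and for radial classifiers, and are within a factor $5/4$ otherwise.
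- We show that the attack's query count against stateless wrappers has the **optimal order** (Proposition 4.5). On radial classifiers, small deterministic bias thus costs the attacker no more than independent noise does, up to a constant factor.

## 2 Related Works

**Output wrappers.** Besides GCD, this family includes AAA (Chen et al., 2022) and the Dashed Line Defense (Fu et al., 2026). The latter has guarantees against greedy search and a direction-reversing variant of it. Our attack also reverses direction. We know of no earlier bound that relates the protection of an arbitrary wrapper to its memory.

**Stateful defenses.** Chen et al. (2020) detect attacks from similarities between queries. Feng et al. (2023) evade such detectors, and Hooda et al. (2023) analyze their trade-off between detection and false positives. Wu et al. (2027) cite the cost of storing history as a reason to avoid state. Our wrappers must answer every query accurately, and use their state only to choose the distortion.

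**Optimization with corrupted values.** Under worst-case bounded errors, the error that polynomially many queries can tolerate vanishes with the dimension (Singer and Vondrák, 2015; Risteski and Li, 2016; Jin et al., 2018; Pasechnyuk-Vilensky et al., 2023). For Lipschitz convex functions at fixed accuracy it is $d^{-1/2}$, up to logarithms. This is the closest earlier work. Its hard oracles return an uninformative radial function whenever that is accurate enough, and our wrapper borrows this device. Those oracles know the center of the search region exactly. Theorem 4.3 tolerates a dimension-independent error when the oracle has limited information about that center. Memory–query trade-offs such as that of Marsden et al. (2022) restrict the optimizer's memory, whereas we restrict the oracle's.

**Techniques.** We use the spherical gradient estimator of Flaxman et al. (2005). Our volume lemma is a form of the identity of Jarzynski (1997), with memory playing the role it has in Sagawa and Ueda (2010). The wrapper uses the binning idea of Wyner and Ziv (1976). Proposition 4.5 adapts the known $d^2$ barrier for noisy derivative-free optimization (Shamir, 2013).

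## 3 Preliminaries

Let $\mathcal M$ be a binary classifier on $\mathbb R^d$ with margin $f(x)=\mathcal M(x)_1-\mathcal M(x)_2$, where class 1 is correct. Changing the probability vector by $\xi$ in $\ell_1$ changes the margin by exactly $\xi$, so we work with margins. Unmarked norms are Euclidean.

**Inputs and radial slope.** The input is $x_0\sim\mathcal N(0,\rho^2I/d)$. Let $\varphi(\varrho)$ be the mean of $f$ over the sphere of radius $\varrho$ about the origin. Set
$$g=|\varphi'(\rho)|,\qquad \kappa=g/\rho,$$
and assume $g>0$. We call $f$ *radial* if $f(x)=\varphi(\|x\|)$.

**Wrappers.** A wrapper has $S$ states. In state $s$ it answers a query $x$ with a measurable function $\tilde f_s(x,\omega)$, where $\omega$ is fresh randomness and
$$|\tilde f_s(x,\omega)-f(x)|\le\xi\quad\text{for all }s,x,\omega.$$
The initial state may depend arbitrarily on $x_0$. The wrapper may then change state at most $J$ times, using $x_0$ and all queries and answers so far, including the current query. Everything may depend on $f$ and on a secret key of unlimited size that is independent of $x_0$.

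The wrapper has *memory $\theta$* if $\ln S\le\theta Rd/\rho$. A stateless wrapper has $\theta=J=0$. This includes GCD and its Bernoulli switching variant whenever their outputs respect the distortion budget. An append-only log of at most $b$ bits has $S\le2^{b+1}$ and $J\le b$.

**Attackers.** An attacker adaptively submits displacements $z$ with $\|z\|\le R$ and receives the answer at $x_0+Oz$. Here $O$ is a uniformly random orthogonal matrix, drawn once and hidden. This expresses that the attacker starts with no preferred direction; one who knew the center of the data could move radially without querying. The attacker finally names a displacement $z_{\rm out}$ of norm at most $R$. Its *gain* is
$$\Gamma=f(x_0)-f(x_0+Oz_{\rm out}).$$

## 4 The Memory Cost of Gradient Confusion

### 4.1 Theoretical Analysis

**Assumption 4.1.** The margin $f$ is $C^2$ and $L_0$-Lipschitz, and $\nabla f$ is $L_1$-Lipschitz.

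**Assumption 4.2.** The normalized Laplacian $\Delta f/d$ is $L_2$-Lipschitz.

The second assumption holds if the Hessian is $L_2$-Lipschitz in operator norm. The wrapper need not even be continuous. Since $\varphi'(0)=0$ and $\varphi'$ is $L_1$-Lipschitz, we have $\kappa\le L_1$.

Positive constants $C,c,d_0$ may depend on $L_0,L_1,L_2,\rho,R,g,\theta$ and the accuracy parameters $\varepsilon,\delta$. They do not depend on $d$, $\xi$, $J$ or the wrapper. Define
$$\lambda=\lambda(\theta)=\frac{\sqrt{\theta^2+4}-\theta}{2}\in(0,1],\qquad\text{so that}\qquad \frac1\lambda-\lambda=\theta .$$

#### 4.1.1 What Every Wrapper Leaks

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\theta\ge0$, $\varepsilon,\delta\in(0,1)$, $d\ge d_0$ and*
$$\xi\le10^{-5}\varepsilon^3\kappa R^2 .$$
*There is an attack, depending only on the numerical parameters, that makes at most $C(J+1)(d+\xi^2d^2)$ queries and has the following guarantee. Against every wrapper with distortion $\xi$, memory $\theta$ and at most $J$ state changes, with probability at least $1-\delta$,*
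$$\Gamma\ \ge\ (1-\varepsilon)\frac{gR}{1+\theta}-(2L_1+\rho L_2)R^2 .$$
*If $f$ is radial, the factor $1/(1+\theta)$ can be replaced by $\lambda(\theta)$.*

The proof is in Appendix B.

#### 4.1.2 What a Wrapper Can Hide

**Theorem 4.4.** *Suppose Assumption 4.1 holds. Let $\theta\ge0$, $\xi\in(0,1]$ and $\varphi(\rho)\ge\lambda gR+2L_1R^2$. There is a wrapper with distortion $\xi$, memory $\theta$ and $J=0$ that is deterministic given its key, preserves every predicted label, and has the following guarantee. For every attacker making $Q$ queries, with probability at least $1-C(Q+1)e^{-c\xi^2d}$, the attacker's output is classified correctly and*
$$\Gamma\ \le\ \lambda gR+2L_1R^2 .$$

The proof is in Appendix C. Distortion of order $\sqrt{(\log d)/d}$ already suffices against any fixed polynomial query budget.

**Implications of Theorems 4.3 and 4.4.** Consider distortions and margins for which both theorems apply, polynomially many queries and state changes, and leading order in $R$. The ratio of the two general bounds is
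$$\lambda(1+\theta)=1+\lambda-\lambda^2\le\tfrac54 .$$
At $\theta=0$ they coincide. The best stateless wrapper therefore concedes exactly $gR$, however large the full gradient is, and $o(d)$ bits do no better.

Reducing the gain to $q\,gR$, for a fixed $q\in(0,1)$, takes between
$$\Big(\frac1q-1\Big)\frac{Rd}{\rho\ln2}\qquad\text{and}\qquad\Big(\frac1q-q\Big)\frac{Rd}{\rho\ln2}$$
bits. The second expression is exact for radial classifiers. The lower bound covers append-only logs written at adaptively chosen times, against which the attack needs $O(d^3)$ queries.

#### 4.1.3 Query Cost

**Proposition 4.5.** *Let $f$ be radial and satisfy Assumption 4.1. For each $\xi>0$ there is a stateless wrapper, adding independent noise of size at most $\xi$, against which every attacker with $Q$ queries has*
$$\mathbb E\,\Gamma\le gR\,\min\Big\{\sqrt{\frac Qd},\ \frac{\pi L_0\rho\sqrt Q}{\xi d}\Big\}+\frac{L_1R^2}{2}+\frac{C}{\sqrt d}.$$

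The proof is in Appendix D. Gaining a constant fraction of $gR$ beyond the second-order term thus takes $\Omega(d+\xi^2d^2)$ queries, which matches Theorem 4.3 at $J=0$.

### 4.2 The Attack

Set $r=\varepsilon R/40$ and $T=r^2/d$. An *ascending run* starts at $x_0$. At step $k$ it draws

- a variance $t_k$ uniformly from $[T,2T]$,
- a jitter $m_k\sim\mathcal N(0,t_kI)$, and
- an independent $h_k$ uniformly from the sphere of radius $r$.

Writing $\tilde f$ for the answers received, it updates
$$a_k=\frac{\eta}{2T}\big[\tilde f(x_k+m_k+h_k)-\tilde f(x_k+m_k-h_k)\big],\qquad x_{k+1}=x_k+a_kh_k. \tag{1}$$
It stops at the first $\nu$ with $\|x_\nu-x_0\|\ge R-4r$, or at $\nu=n$ if there is none by then. It returns the *reflected* point $2x_0-x_\nu$. Appendix B specifies $\eta$ and $n$.

A *descending run* applies (1) to $-\tilde f$ and returns $x_\nu$. A run that would query outside the allowed ball returns $x_0$ instead. The attack makes $2J+1$ runs of each kind, queries the returned points, and outputs the one with the lowest answer. All its random choices are rotation invariant, so $O$ does not affect it.

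The random variance is what controls the wrapper. By the heat equation, the Laplacian of the smoothed distortion is a derivative in $t$. Averaging over $t$ telescopes it to at most $4\xi d/r^2$ at every point, which is small compared with $|\Delta f|\approx\kappa d$.

### 4.3 The Wrapper

Put $\rho_1=\lambda\rho$ and $\rho_2=\rho\sqrt{1-\lambda^2}$. The key consists of $K=\lceil\lambda^{-d}\rceil$ independent uniform codewords on the sphere of radius $\rho_2$. They are divided by index, as evenly as possible, into $S=\lfloor e^{\theta Rd/\rho}\rfloor$ bins.

Given $x_0$, the wrapper finds the nearest codeword $w$ and stores only its bin. On a query $x$, it finds the codeword $\hat w$ of that bin nearest to $x$ and computes
$$\psi(\|x-\hat w\|),\qquad\text{where}\quad\psi(\varrho)=\varphi\Big(\sqrt{\rho_2^2+\varrho^2}\Big). \tag{2}$$
It returns this value if it is within $\xi$ of $f(x)$ and has the same sign. Otherwise it returns $f(x)$. Both values lie in $[-1,1]$, so the answer defines a valid probability vector.

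Each query is close enough to $x_0$ to identify $w$ within its bin. The attacker then sees a function centered at $w$, and can learn only the direction $x_0-w$. The true slope in that direction is about $\lambda g$.

## 5 A Worked Example

Take the radial basis classifier $\mathcal M(x)_2=e^{-\|x\|^2/2}$, so that $f(x)=1-2e^{-\|x\|^2/2}$. Both assumptions hold with absolute constants, and the decision boundary is the sphere of radius $\sqrt{2\ln2}$.

Let $\rho=\sqrt{2\ln2}+R/2$. Typical inputs then lie half a perturbation budget from the boundary, and $f(x_0)$ concentrates at $\varphi(\rho)=gR/2+O(R^2)$. Since $\lambda(3/2)=1/2$, the critical memory is $\theta=3/2$, or about $1.84\,Rd$ bits. Fix $\theta\ne3/2$, then a sufficiently small $R$, then a sufficiently small $\xi>0$, and let $d$ grow.

- If $\theta<3/2$, every append-only wrapper with this memory yields an adversarial example within $O(d^3)$ queries, with probability $0.99$. For stateless wrappers, $O(d^2)$ queries suffice.
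- If $\theta>3/2$, an attack on the wrapper of Section 4.3 needs $e^{\Omega(d)}$ queries to succeed with constant probability.

## 6 Discussion and Conclusion

In this model, a stateless wrapper can be improved until only the radial slope leaks. At small distortion, no choice of confusion direction or secret key improves it further. Further protection requires memory linear in the dimension, at a rate that we determine exactly for radial classifiers.

The results have limitations. Theorem 4.3 needs a small constant distortion, so it does not contradict the GCD experiments at $\xi=0.5$ with 1000 queries. It does not cover wrappers that change state after every query. The wrapper of Theorem 4.4 sees the clean input and, for $\theta>0$, uses an exponentially large codebook. Its guarantee applies to queries inside the perturbation ball. Efficient wrappers, unlimited rewriting and non-Gaussian data remain open.

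## Appendix A. Notations

| Symbol | Description |
|---|---|
| $f,\ \tilde f_s$ | True margin; answer in state $s$ |
| $\varphi,\ g,\ \kappa$ | Spherical mean of $f$; radial slope; $g/\rho$ |
| $\rho,\ R,\ \xi$ | Input scale; perturbation budget; distortion budget |
| $S,\ J,\ \theta$ | Number of states; number of state changes; normalized memory |
| $r,\ T,\ \eta,\ n$ | Probe radius; $r^2/d$; step size; steps per run |
| $P_t$ | Convolution with $\mathcal N(0,tI)$ |

We use three standard facts. Let $d\ge3$, let $h$ be uniform on a sphere of any radius $r$ about the origin, and let $v$ be uniform in the corresponding ball.

- **Lévy's inequality.** If $F$ is $L$-Lipschitz, then $\mathbb P(|F(h)-\mathbb EF(h)|\ge\ell)\le2e^{-cd\ell^2/(Lr)^2}$, with $c$ absolute.
- **Poincaré's inequality.** $\operatorname{Var}F(h)\le\frac{r^2}{d-1}\mathbb E\|\nabla F(h)\|^2$.
- **Divergence theorem.** For smooth $F$ and $V$, $\mathbb E[F(h)h]=\frac{r^2}d\mathbb E\nabla F(v)$ and $\mathbb E\langle V(h),h\rangle=\frac{r^2}d\mathbb E\operatorname{div}V(v)$.

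## Appendix B. Theoretical Analysis of the Attack

### B.1 Preliminaries

If $(1-\varepsilon)\kappa\le L_2R$, the bounds in Theorem 4.3 are nonpositive and the attack outputs $x_0$. Otherwise set
$$\kappa'=\Big(1-\frac\varepsilon5\Big)\kappa-L_2R>0,\quad \tau=\frac{R}{\rho\kappa'}\Big(\theta+2+\frac R\rho\Big),\quad n=\lceil A(d+\xi^2d^2)\rceil,\quad\eta=\frac\tau n .$$
The constant $A\ge1$ is chosen below, and the constants $C$ in the lemmas do not depend on it. Put $\alpha=\eta(\xi+L_0\sqrt T)/T$. Since $2\xi d^{3/2}\le d+\xi^2d^2$,
$$n\alpha^2\le C/A,\qquad \xi\alpha d\le C/A,\qquad |a_k|\le\eta(\xi+L_0r)/T\le C/A. \tag{3}$$

We condition on the key throughout. A *frozen run* in state $s$ is the recursion (1) with $\tilde f=\tilde f_s$. For the analysis we continue it for all $n$ steps and ignore the restriction on queries.

For a fixed $s$, let $N(x)=\mathbb E_\omega\tilde f_s(x,\omega)-f(x)$, so that $|N|\le\xi$. Write $\bar F(x)=\mathbb EF(x+m+v)$, where $m$ is distributed as $m_k$ and $v$ is independent and uniform in the ball of radius $r$. Let
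$$U=\bar f+\bar N .$$
When considering one step from a fixed point $x$, we drop the index $k$.

### B.2 Auxiliary Lemmas

**Lemma B.1 (smoothing).** *At every point, and for $j\ge1$,*
$$|U-f|\le\xi+2L_1r^2,\qquad\|\nabla^j\bar N\|_F\le\sqrt{j!}\,\xi T^{-j/2},\qquad|\Delta\bar N|\le4\xi/T.$$
*Moreover, $\mathbb E[ah]=\eta\nabla U(x)$ and $\mathbb E[a\langle m,h\rangle/t]=\eta\Delta U(x)$.*

*Proof.* The vector $m+v$ is centered and $\mathbb E\|m+v\|^2\le\frac52r^2$. Taylor's theorem gives the first bound.

Since $t\ge T$, we can write $\bar N=P_TN_1$ with $|N_1|\le\xi$. Parseval's identity for the Hermite expansion of $N_1(x+\sqrt T\,\cdot)$ gives
$$\sum_{j\ge0}\frac{T^j}{j!}\|\nabla^j\bar N(x)\|_F^2\le\xi^2,$$
which implies the second bound.

Let $N_0(x)=\mathbb EN(x+v)$. The heat equation $\Delta P_t=2\partial_tP_t$ gives the third bound:
$$\Delta\bar N=\frac1T\int_T^{2T}\Delta P_tN_0\,dt=\frac2T\,(P_{2T}N_0-P_TN_0).$$

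Finally, $V(y)=\mathbb E[ah\mid x+m=y]$ is a bounded vector field that does not depend on $x$ or $t$. By the symmetry of $h$ and the divergence theorem,
$$\mathbb E[ah\mid t]=P_tV(x)=\frac\eta T\,\mathbb E_h\big[P_t(f+N)(x+h)\,h\big]=\eta\nabla\,\mathbb E_vP_t(f+N)(x+v).$$
Differentiating the Gaussian kernel gives $\operatorname{div}P_tV(x)=\mathbb E[a\langle m,h\rangle/t\mid t]$. Averaging over $t$ proves both identities. ∎

**Lemma B.2 (one step).** *We have $\mathbb P(|a|\ge\ell)\le Ce^{-c\ell^2/\alpha^2}$ and*
$$\mathbb E\,\big|U(x+ah)-U(x)-a\langle\nabla U(x),h\rangle\big|\le C\alpha^2(1+\xi\alpha d).$$

*Proof.* Given $m$, the function $\frac12[f(x+m+h)-f(x+m-h)]$ is odd and $L_0$-Lipschitz in $h$. It differs from $Ta/\eta$ by at most $\xi$. Lévy's inequality gives the tail bound.

The contribution of $\bar f$ to the remainder is at most $L_1r^2a^2/2$, whose mean is at most $C\alpha^2$. The contribution of $\bar N$ is $\int_0^aD_\ell(h)\,d\ell$, where
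$$D_\ell(h)=\langle\nabla\bar N(x+\ell h)-\nabla\bar N(x),\,h\rangle .$$
Fix $\ell$. The divergence theorem and Lemma B.1 give
$$|\mathbb ED_\ell|=T|\ell|\,\big|\mathbb E\,\Delta\bar N(x+\ell v)\big|\le4\xi|\ell|.$$
With $H=\nabla^2\bar N(x)$, the bound on third derivatives gives
$$\|\nabla D_\ell(h)-2\ell Hh\|\le C\ell^2r^2\xi T^{-3/2}.$$
Also $\mathbb E\|Hh\|^2=T\|H\|_F^2\le2\xi^2/T$. Poincaré's inequality now yields
$$(\mathbb ED_\ell^2)^{1/2}\le C\xi\,(|\ell|+\ell^2d).$$
By Cauchy–Schwarz,
$$\mathbb E\Big|\int_0^aD_\ell\,d\ell\Big|\le\int_{\mathbb R}\mathbb P(|a|\ge|\ell|)^{1/2}(\mathbb ED_\ell^2)^{1/2}\,d\ell\le C\xi(\alpha^2+\alpha^3d).$$
Since $\xi\le C$, the claim follows. ∎

The next lemma is the only place where the number of states enters.

**Lemma B.3 (volume).** *Run the frozen runs of all $S$ states from $x_0$ with the same random choices. In each, define*
$$e_j=\frac{a_j\langle m_j,h_j\rangle}{t_j}-\frac{a_j^2r^2}{2t_j}.$$
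*With probability at least $1-1/d$, for all states and all $k\le n$,*
$$\sum_{j<k}e_j\le\frac{d}{2\rho^2}\big(\|x_k\|^2-\|x_0\|^2\big)+\ln(Snd).$$

*Proof.* Fix $s$ and $k\ge1$. Condition on all $t_j$, all $h_j$ and the wrapper's fresh randomness. Then $a_j$ is a function of $x_j+m_j$ alone. The map
$$(x,m)\mapsto(x+a_jh_j,\ m-a_jh_j)$$
fixes $x+m$ and translates $x$ by a function of $x+m$. It is therefore a bijection that preserves Lebesgue measure. The same is true of the composition
$$\Phi:(x_0,m_0,\dots,m_{k-1})\mapsto(x_k,\ m_0-a_0h_0,\ \dots,\ m_{k-1}-a_{k-1}h_{k-1}).$$
Let $p$ be the Gaussian density of $Z=(x_0,m_0,\dots,m_{k-1})$. Then $\mathbb E[p(\Phi Z)/p(Z)]=\int p\circ\Phi=1$, and
$$\ln\frac{p(\Phi Z)}{p(Z)}=\sum_{j<k}e_j-\frac d{2\rho^2}\big(\|x_k\|^2-\|x_0\|^2\big).$$
Apply Markov's inequality and a union bound over the $Sn$ pairs $(s,k)$. ∎

**Lemma B.4 (trajectory).** *Let the state of a frozen run be chosen from $x_0$ and any randomness independent of the run's own. Put $\tau_k=k\eta$ and $W_k=\eta\sum_{j<k}\|\nabla U(x_j)\|^2$. Fix $\zeta>0$. If $A$ and then $d$ are large enough, with probability at least $1-\delta/4$ the following hold for all $k\le n$:*
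$$\|x_k-x_0\|\le\sqrt{\tau_kW_k}+\zeta, \tag{4}$$
$$U(x_k)-U(x_0)\ge W_k-\zeta, \tag{5}$$
$$\frac\eta d\sum_{j<k}\Delta U(x_j)\le\frac{\|x_k\|^2-\|x_0\|^2}{2\rho^2}+\frac{\theta R}\rho+\zeta. \tag{6}$$

*Proof.* In the martingale estimates, condition on $x_0$ and the state. By Lemma B.1, $Y_j=a_jh_j-\eta\nabla U(x_j)$ is a martingale difference. By Lemma B.2, the conditional fourth moment of $a_j$ is at most $C\alpha^4$.

For (4), Cauchy–Schwarz gives $\|\eta\sum_{j<k}\nabla U(x_j)\|\le\sqrt{\tau_kW_k}$. The remaining term $\sum_{j<k}Y_j$ has second moment at most $Cn\alpha^2r^2\le C/A$.

For (5), the difference $U(x_k)-U(x_0)-W_k$ is the sum of the martingale $\sum_{j<k}\langle\nabla U(x_j),Y_j\rangle$ and the remainders of Lemma B.2. For fixed $y$ we have $\mathbb E\langle y,h\rangle^4\le3T^2\|y\|^4$. Also $\sqrt T\|\nabla U\|\le L_0\sqrt T+\xi\le C$. So by Cauchy–Schwarz the martingale has variance at most $Cn\alpha^2\le C/A$. By (3), the absolute values of all $n$ remainders have total mean at most $C/A$.

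For (6), Lemma B.1 shows that
$$\sum_{j<k}\big(a_j\langle m_j,h_j\rangle/t_j-\eta\Delta U(x_j)\big)$$
is a martingale. Since $\mathbb E(\langle m,h\rangle/t)^4\le3d^2$, its variance is at most $Cn\alpha^2d\le Cd/A$. The sum $\sum_{j<n}a_j^2r^2/(2t_j)$ has mean at most $Cd/A$.

Doob's and Markov's inequalities now give (4), (5) and
$$\max_{k\le n}\frac1d\Big|\sum_{j<k}\big(e_j-\eta\Delta U(x_j)\big)\Big|\le\frac\zeta2$$
with probability at least $1-\delta/8$, once $A$ is large. Intersect this event with that of Lemma B.3, which covers the chosen state because it covers all states. For large $d$ we have $\ln(Snd)/d\le\theta R/\rho+\zeta/2$, and (6) follows. ∎

### B.3 Proof of Theorem 4.3

Let $\chi_*=\lambda$ if $f$ is radial and $\chi_*=1$ otherwise, and put $B=\theta+\chi_*\ge1$. In the radial case $1/B=\lambda$. In both cases we must show that $\Gamma$ is at least
$$G=(1-\varepsilon)\frac{gR}B-(2L_1+\rho L_2)R^2 .$$
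Suppose first that $\varphi'(\rho)>0$, and consider a frozen ascending run.

**Step 1: a good event.** By the divergence theorem, $\kappa$ is the mean of $\Delta f/d$ over the ball of radius $\rho$. A uniform point of this ball can be coupled radially with $x_0$ at expected distance $O(\rho/\sqrt d)$. By Assumption 4.2 and Gaussian concentration, $\Delta f(x_0)/d$ therefore tends to $\kappa$ in probability.

Take $\zeta=\min\{\varepsilon R/10,\ \varepsilon R/(10\rho),\ L_1R^2/4\}$. For $A$ and then $d$ large, with probability at least $1-\delta/2$, we have (4)–(6) together with
$$\frac{\Delta f(x_0)}d\ge\Big(1-\frac\varepsilon{10}\Big)\kappa,\qquad\big|\|x_0\|-\rho\big|\le\min\Big\{\frac{\varepsilon\rho}{10},\frac R4\Big\},\qquad\max_{j<n}\|m_j\|\le3r.$$
The last condition fails with probability at most $ne^{-cd}$. By (3) we may also assume $|a_j|\le1$. On this event, all queries before time $\nu$ and the returned point lie in the allowed ball.

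**Step 2: the run stops early.** For $j<\nu$ we have $\|x_j-x_0\|+\mathbb E\|m+v\|\le R$. The bound on $\xi$ gives $4\xi/r^2\le\varepsilon\kappa/10$. Hence, by Lemma B.1,
$$\frac{\Delta U(x_j)}d\ge\frac{\Delta f(x_0)}d-L_2R-\frac{4\xi}{r^2}\ge\kappa'.$$
Write $\|x_\nu\|=\|x_0\|+\chi R$, so that $|\chi|\le1$. Substituting in (6) gives
$$\kappa'\tau_\nu\le\frac R\rho\,(\theta+\chi+\gamma),\qquad\text{where }\gamma=\frac R{2\rho}+\frac\varepsilon5. \tag{7}$$
Thus $\tau_\nu<\tau$, so the run stopped because $\|x_\nu-x_0\|\ge(1-\varepsilon/10)R$. By (4),
$$W_\nu\ge(1-\varepsilon/5)^2R^2/\tau_\nu. \tag{8}$$

**Step 3: the margin changes.** Suppose $\chi\le\chi_*$. Combining (7), (8) and $1/(B+\gamma)\ge(1-\gamma)/B$ gives
$$W_\nu\ge\Big(1-\frac\varepsilon5\Big)^3\frac{gR}{B+\gamma}-\rho L_2R^2\ge(1-\varepsilon)\frac{gR}B-\Big(\frac{L_1}2+\rho L_2\Big)R^2,$$
where we used $g\le L_1\rho$. Since $\zeta+4\xi+4L_1r^2\le L_1R^2/2$, inequality (5) and the first bound of Lemma B.1 imply
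$$f(x_\nu)-f(x_0)\ge G+L_1R^2+2\xi. \tag{9}$$

If instead $\chi>\chi_*$, then $f$ is radial and $\chi>\lambda$. In that case
$$f(x_\nu)-f(x_0)\ge\varphi'(\|x_0\|)\,\chi R-\tfrac12L_1R^2\ge\lambda gR-\tfrac34L_1R^2,$$
which again implies (9).

Smoothness gives $f(x_\nu)+f(2x_0-x_\nu)-2f(x_0)\le L_1R^2$. So the reflected point has gain at least $G+2\xi$. If $\varphi'(\rho)<0$, apply the argument to $-f$. Then (9) shows that a frozen descending run has gain at least $G+2\xi$.

**Step 4: state changes.** Couple each of the $2J+1$ runs of the appropriate kind with the frozen run in the state held at its start. Each frozen run misses the good event with probability at most $\delta/2$. By Markov's inequality, the probability that at least $J+1$ of them miss it is at most $(2J+1)\delta/(2J+2)<\delta$.

Otherwise at least $J+1$ frozen runs succeed. At most $J$ actual runs contain a state change, so some actual run coincides with a successful frozen run. Selecting the candidate with the lowest answer loses at most $2\xi$. Hence $\Gamma\ge G$. The number of queries is at most $2(2J+1)(2n+1)$. ∎

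## Appendix C. Theoretical Analysis of the Wrapper

### C.1 Auxiliary Lemmas

**Lemma C.1.** *For $d\ge3$ and $\sigma\in(0,1)$, a spherical cap of angular radius $\arcsin\sigma$ has normalized measure between $cd^{-1/2}\sigma^{d-1}$ and $\sigma^{d-1}$, with $c$ absolute.*

*Proof.* The measure is $C_d\int_{\sqrt{1-\sigma^2}}^1(1-t^2)^{(d-3)/2}dt$, where $C_d\ge c\sqrt d$. Inserting a factor $t\le1$ gives the lower bound. For the upper bound, a squared coordinate of a uniform unit vector has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, which exceeds $1-\sigma^2$ with probability $\sigma^{d-1}$. ∎

**Lemma C.2.** *If $\varrho\ge0$ and $|\varrho-\rho_1|\le R$, then $|\psi(\varrho)-\varphi(\rho)|\le\lambda gR+L_1R^2$.*

*Proof.* Let $\rho_*=\sqrt{\rho_2^2+\varrho^2}$. As a function of $\varrho$ this is convex and 1-Lipschitz, with value $\rho$ and slope $\lambda$ at $\rho_1$. Also $\rho_*\le\rho+(\varrho^2-\rho_1^2)/(2\rho)$. Hence
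$$|\rho_*-\rho|\le R,\qquad0\le\rho_*-\rho-\lambda(\varrho-\rho_1)\le R^2/(2\rho).$$
Taylor's theorem gives $|\varphi(\rho_*)-\varphi(\rho)|\le g\,(\lambda R+R^2/(2\rho))+L_1R^2/2$. Now use $g\le L_1\rho$. ∎

### C.2 Proof of Theorem 4.4

The bounds on distortion and memory, and label preservation, hold by construction. We may assume that $d\ge d_0$ and $\xi^2d\ge1$, since otherwise the probability bound is trivial for large $C$. Let $\zeta=c_0\xi$ for a sufficiently small constant $c_0$. Call an event *likely* if it fails with probability at most $Ce^{-c\xi^2d}$. We first treat $\theta>0$.

**Step 1: the stored codeword.** By Lemma C.1, some codeword is within angle $\arcsin(\lambda-\zeta)$ of $x_0$ with probability at most $K(\lambda-\zeta)^{d-1}\le Ce^{-c\zeta d}$. None is within angle $\arcsin(\lambda+\zeta)$ with probability at most
$$\exp\big(-cd^{-1/2}K(\lambda+\zeta)^{d-1}\big)\le C\sqrt d\,e^{-c\zeta d}.$$
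The factor $\sqrt d$ is absorbed because $\zeta d\ge c_0\sqrt d$. Put $y=x_0-w$. Together with concentration of $\|x_0\|$, this shows that the following event is likely:
$$\big|\|x_0\|-\rho\big|\le\zeta,\qquad\big|\|y\|-\rho_1\big|\le C\zeta,\qquad|\langle w,y\rangle|\le C\zeta. \tag{10}$$

**Step 2: an ideal interaction.** Primes denote multiplication by $O^\top$. The joint law of $x_0$ and the codebook is rotation invariant. So the primed input and codebook have the same law and are independent of $O$.

Run the attacker against the ideal oracle $z\mapsto\psi(\|y'+z\|)$. Let $z_1,\dots,z_Q$ be its queries, $z_{Q+1}$ its output, and $z_0=0$. These depend only on $y'$ and the attacker's coins. Put
$$X_i=x_0+Oz_i,\qquad\varrho_i=\|X_i-w\|=\|y'+z_i\|.$$
On (10), $|\varrho_i-\rho_1|\le R+C\zeta$.

**Step 3: the ideal answers are accurate.** Given the primed configuration and the coins, $X_i=O(x_0'+z_i)$ is uniform on a sphere about the origin. On (10) its radius is at most $\rho+R+\zeta$. By Lévy's inequality, $|f(X_i)-\varphi(\|X_i\|)|\le\zeta$ is likely.

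Given only $y'$ and the coins, the law of $w'$ is invariant under rotations that fix $y'$. By Lévy's inequality in the orthogonal complement of $y'$, it is likely that the component of $w'$ in that complement contributes at most $\zeta$ to $|\langle w',z_i\rangle|$. By (10), the parallel component contributes at most $C\zeta$. Thus $|\langle w,X_i-w\rangle|\le C\zeta$, and the following event is likely:
$$\langle X_i,w\rangle>0,\qquad\Big|\|X_i\|-\sqrt{\rho_2^2+\varrho_i^2}\Big|\le C\zeta,\qquad|f(X_i)-\psi(\varrho_i)|\le C\zeta. \tag{11}$$

**Step 4: the bin identifies the codeword.** The function $\sigma(\varrho)=\varrho/\sqrt{\rho_2^2+\varrho^2}$ is increasing, and $\sigma(\rho_1)=\lambda$. Its logarithmic derivative $\rho_2^2/(\varrho(\rho_2^2+\varrho^2))$ is strictly decreasing and equals $(1-\lambda^2)/(\lambda\rho)=\theta/\rho$ at $\rho_1$. Hence $\sigma_*=\sigma(\rho_1+R)$ satisfies
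$$\ln(\sigma_*/\lambda)<\theta R/\rho. \tag{12}$$
On (10) and (11), the angle between $X_i$ and $w$ is acute, and its sine is at most $\varrho_i/\|X_i\|\le\sigma_*+C\zeta$.

Condition on $x_0$, the index and value of $w$, the matrix $O$ and the coins. This fixes $X_i$ and determines whether (10) and (11) hold. The other codewords are independent and uniform subject to being farther from $x_0$ than $w$ is. On (10), this condition has probability at least $1/2$ for each of them. The bin of $w$ contains at most $K/S\le4\lambda^{-d}e^{-\theta Rd/\rho}$ other codewords. By Lemma C.1, one of them is at least as close to $X_i$ as $w$ with probability at most
$$8\lambda^{-d}e^{-\theta Rd/\rho}(\sigma_*+C\zeta)^{d-1}.$$
By (12), this is at most $Ce^{-cd}$ when $c_0$ is small.

**Step 5: combining the events.** Take a union bound over $i=0,\dots,Q+1$. Since $\psi$ is $L_0$-Lipschitz, Lemma C.2 and (11) show that both $\psi(\varrho_i)$ and $f(X_i)$ are at least
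$$\varphi(\rho)-\lambda gR-L_1R^2-C\zeta>0.$$
They also differ by at most $C\zeta\le\xi$. At each $X_i$ the real wrapper therefore recovers $w$ and returns the value (2). By induction on $i$, the real and ideal interactions coincide.

The output $X_{Q+1}$ has positive margin. Since $f(x_0)\le\varphi(\rho)+C\zeta$, the gain is at most $\lambda gR+L_1R^2+C\zeta\le\lambda gR+2L_1R^2$.

If $\theta=0$, then $w=0$, $y=x_0$ and $\psi=\varphi$. Here (10) is concentration of $\|x_0\|$, the last bound in (11) is Lévy's inequality, and there is nothing to decode. Step 5 applies unchanged. ∎

## Appendix D. Proof of Proposition 4.5

Let the noise have density $\xi^{-1}\cos^2(\pi u/(2\xi))$ on $[-\xi,\xi]$. Its Fisher information is $\pi^2/\xi^2$. Since $f$ is radial, the attacker observes noisy values of $f(x'+z)$, where $x'=O^\top x_0\sim\mathcal N(0,\rho^2I/d)$. Let $\mu$ be the conditional mean of $x'$ given the attacker's coins and answers.

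Smoothness gives $\Gamma\le-\langle\nabla f(x'),z_{\rm out}\rangle+L_1R^2/2$. Moreover,
$$\|\nabla f(x')-\varphi'(\rho)x'/\rho\|\le2L_1\big|\|x'\|-\rho\big|.$$
Therefore
$$\mathbb E\,\Gamma\le\kappa R\,(\mathbb E\|\mu\|^2)^{1/2}+L_1R^2/2+C/\sqrt d. \tag{13}$$
We bound $\mathbb E\|\mu\|^2$ in two ways.

First, reveal $\|x'\|$ and every $\langle x',z_i\rangle$, which can only increase this quantity. After $k$ linearly independent queries, the unobserved part of $x'$ is uniform on a sphere in a subspace of dimension $d-k$. The next new direction captures, in expectation, a fraction $1/(d-k)$ of its squared norm. The conditional mean is the observed part, so $\mathbb E\|\mu\|^2\le\rho^2Q/d$.

Second, the van Trees inequality (Gill and Levit, 1995) states that $\mathbb E\|x'-\mu\|^2\ge d^2/(I_{\rm data}+I_{\rm prior})$. Here $I_{\rm data}$ is the expected trace of the Fisher information of the observations, and $I_{\rm prior}=d^2/\rho^2$ is the corresponding trace for the prior. The chain rule for Fisher information gives $I_{\rm data}\le Q\pi^2L_0^2/\xi^2$. Hence
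$$\mathbb E\|\mu\|^2=\rho^2-\mathbb E\|x'-\mu\|^2\le\frac{\pi^2L_0^2\rho^4Q}{\xi^2d^2}.$$
Substituting both bounds into (13) and using $\kappa\rho=g$ completes the proof. ∎
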